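# On Layout Metrics that Lie on No Common Facet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letchford, Reinelt, Seitz and Theis studied the metrics of $n$ points on a line with mutual distances at least $1$. They showed that the metrics belonging to one ordering of the points form a face of the closed convex hull of all such metrics. We determine how many of these faces can be guaranteed to share a facet: for $n\ge3$, every $k$ of them do if and only if $n>2^{2^{k-1}}$. It follows that the least $\ell_1$-dimension of an interior point of the cut cone is $\lceil\log_2\log_2 n\rceil+1$. For the vertices of the linear arrangement polytope, we determine the corresponding threshold up to an additive constant. Finally, deciding whether $k$ given faces of this kind share a facet is coNP-complete, even for $k\le\log_2\log_2 n+17$. The problem can be solved in time triply exponential in $k$ and polynomial in $n$. Assuming the Exponential Time Hypothesis, the triple exponential is necessary.

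## 1. Introduction

Let $[n]=\{1,\dots,n\}$. A metric $d$ on $[n]$ is *$\mathbb R$-embeddable and $1$-separated* if

- $d(i,j)=|r_i-r_j|$ for some real numbers $r_1,\dots,r_n$, and
- $d(i,j)\ge1$ whenever $i\ne j$.

Following [13], we write $M_n^{R1}$ for the set of these metrics, $Q_n$ for its convex hull, and $\overline{Q_n}$ for the closure of $Q_n$. The metrics that come from placing the points in a fixed order $\pi$ form a set $M^1(\pi)$, which we call a *piece*.

It is shown in [13] that each piece is a face of $\overline{Q_n}$, cut out by triangle inequalities. We ask how far a statement of this kind can extend to several pieces. The weakest conclusion one could want is that the pieces lie together in some proper face, or equivalently on a common facet. For $k$ pieces, the Erdős–Szekeres theorem supplies a common triangle facet once $n$ is doubly exponential in $k$. One might expect the many other facets of $\overline{Q_n}$ to do much better.

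We construct examples showing that they do no better at all. Put

$$\lambda(n)=\lceil\log\log n\rceil+1,$$

where logarithms are to base $2$. For $n\ge 3$, fewer than $\lambda(n)$ pieces always lie on a common facet, but some $\lambda(n)$ pieces lie on none. Nearly the same holds for vertices: there are at most $\lambda(n)+50$ layouts that are simultaneously optimal for a weighted Minimum Linear Arrangement instance only when all weights are equal. Moreover, deciding whether given pieces share a facet is already coNP-complete for $\lambda(n)+15$ pieces.

The paper is organised as follows. Section 2 reviews earlier work. Section 3 proves the exact threshold for pieces, and Section 4 treats vertices. Section 5 contains the complexity results, and Section 6 some concluding remarks.

We end this section by fixing notation. A *layout* of a finite set $V$ is a word $\pi=v_1\cdots v_n$ containing each element once. Its reverse is $\pi^-$, and its *prefixes* are the sets $S_j=\{v_1,\dots,v_j\}$ for $0\le j\le n$. The cut semimetric $d_S$ is $1$ on the pairs separated by $S$ and $0$ on the others. The metric of $\pi$ is $D(\pi)=\sum_j d_{S_j}$. Juxtaposition of sets and elements denotes disjoint union.

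A *weighting* $\alpha$ assigns a real number to each unordered pair of distinct elements, and $\alpha^Td=\sum_{\{u,v\}}\alpha_{uv}d(u,v)$. For disjoint $A,B$, we write $\alpha(A,B)$ for the total weight between them. The *cut function* of $\alpha$ is $f(S)=\alpha(S,V\setminus S)=\alpha^Td_S$. It determines $\alpha$, since for pairwise disjoint $W,A,B$ we have

$$f(WAB)-f(WA)-f(WB)+f(W)=-2\alpha(A,B).\tag{1}$$

We call $\alpha$ *cut-nonnegative* if $f\ge0$. We say that $\alpha$ *annihilates* $\pi$ if $f$ vanishes on every prefix of $\pi$. Given a partition of $V$, the *contraction* of $\alpha$ gives two parts $A,B$ the weight $\alpha(A,B)$.

## 2. Literature Review

### 2.1. Metrics and layouts

The cut cone $\mathrm{CUT}_n$ is the full-dimensional cone generated by the $d_S$. It consists of the $\ell_1$-embeddable semimetrics on $[n]$; see [8]. The polytope $P_n$ is the convex hull of its vertices $D(\pi)$. Minimising a linear function over $P_n$ is the weighted Minimum Linear Arrangement Problem. Amaral and Letchford [3] studied $P_n$ in the more general setting where the items have lengths, a setting that we shall need for an induction.

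We use the following facts from [13, Sections 3 and 4].

- $M^1(\pi)=D(\pi)+\operatorname{cone}\{d_S: S\text{ a prefix of }\pi\}$, and $M_n^{R1}$ is the union of these sets.
- $\overline{Q_n}=P_n+\mathrm{CUT}_n$. This polyhedron is full-dimensional, and $P_n$ is its only bounded facet.
- The triangle inequalities define facets of $\overline{Q_n}$.

### 2.2. Monotone triples

Erdős and Szekeres [9] proved that any $m^2+1$ distinct numbers contain a monotone subsequence of length $m+1$. Applying this $k-1$ times gives an observation of de Bruijn (see [12]).

**Fact 2.1.** *If $n>2^{2^{k-1}}$, then for any $k$ layouts of $[n]$ there are distinct $u,v,w$ such that $v$ lies between $u$ and $w$ in all of them.*

The bound is sharp, by a lexicographic product construction [1, 4, 12]. Thus $\lambda(n)$ is the least number of layouts that avoid every *triangle* facet; Atkins [4] studies this number under the name nonbetweenness. This is the closest earlier result that we know, and our examples use the same product. What is new is that they avoid every facet. For comparison, the standard interior point of $\mathrm{CUT}_n$, the equilateral metric, needs dimension $\Omega(n/\log n)$ in $\ell_1$ [2].

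### 2.3. Hypermetrics and complexity

Let $d$ be a symmetric function on a finite set $U$, with zero diagonal. For $b\in\mathbb R^U$ with $\sum_u b_u=1$, put

$$H_d(b)=-\sum_{\{u,v\}}b_ub_v\,d(u,v).$$

The function $d$ is a *hypermetric* if $H_d(b)\ge0$ for all integral such $b$. Every hypermetric has the form $d(u,v)=\|p_u-p_v\|^2$ for some points $p_u$ in Euclidean space [8, Chapter 6]. Avis and Grishukhin [5] proved hardness results for several problems about hypermetric inequalities. Deza, Grishukhin and Laurent [7] showed that the Gosset polytope gives an extreme hypermetric. We use it as a gadget, and prove the properties that we need.

The Exponential Time Hypothesis (ETH) implies that 3-SAT with $N$ variables has no $2^{o(N)}$-time algorithm [10]. Cygan, Pilipczuk and Pilipczuk [6] obtained a doubly exponential lower bound from it, by a reduction that makes the parameter logarithmic. We use the same principle with a doubly logarithmic parameter. A triply exponential bound for a problem higher in the polynomial hierarchy is due to Marx and Mitsou [14].

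## 3. On Pieces and the Interior of $Q_n$

### 3.1. The threshold

**Theorem 3.1.** *For $n\ge3$ and $k\ge1$, the following are equivalent.*

1. *$n>2^{2^{k-1}}$, that is, $k<\lambda(n)$.*
2. *Any $k$ pieces lie on a common facet of $\overline{Q_n}$.*
3. *Any $k$ metrics in $M_n^{R1}$ lie on a common facet of $\overline{Q_n}$.*
4. *Every semimetric on $[n]$ that embeds in $\ell_1^k$ lies on the boundary of $\mathrm{CUT}_n$.*

**Corollary 3.2.** *For $n\ge3$, the least number of metrics in $M_n^{R1}$ whose convex hull meets the interior of $Q_n$ is $\lambda(n)$. The least $\ell_1$-dimension of an interior point of $\mathrm{CUT}_n$ is also $\lambda(n)$.*

We first express the question in terms of weightings.

**Lemma 3.3.** *For layouts $\pi_1,\dots,\pi_k$ of $[n]$, the following are equivalent.*

- (a) *The pieces $M^1(\pi_i)$ lie on a common facet of $\overline{Q_n}$.*
- (b) *The points $2D(\pi_i)$ lie on a common facet of $\overline{Q_n}$.*
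- (c) *Some non-zero cut-nonnegative weighting annihilates every $\pi_i$.*
- (d) *The point $\sum_iD(\pi_i)$ lies on the boundary of $\mathrm{CUT}_n$.*

*Proof.* Clearly (a) implies (b). Suppose that $\alpha^Td\ge\beta$ defines a facet as in (b). The recession cone of $\overline{Q_n}$ is $\mathrm{CUT}_n$, so $f\ge0$. The points $D(\pi_i)$ and $3D(\pi_i)$ belong to $\overline{Q_n}$, and their midpoint is on the facet, so both are on it. Hence $\alpha^TD(\pi_i)=0$, which gives (c).

Given (c), the inequality $\alpha^Td\ge0$ defines a proper face of $\overline{Q_n}$ containing the pieces, so (a) holds. Finally, (c) says exactly that a supporting hyperplane of $\mathrm{CUT}_n$ passes through $\sum_iD(\pi_i)$. ∎

### 3.2. Forcing lists

We prove more than Theorem 3.1 requires, because the stronger statement is needed in Section 4.

Give each $v\in V$ a length $\ell(v)>0$. A layout $\pi=v_1\cdots v_n$ places intervals of these lengths side by side, and we measure distances between their midpoints. The *cost* of $\pi$ is the $\alpha$-weighted sum of these distances, namely

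$$\sum_{j=1}^{n-1}g_jf(S_j),\qquad\text{where } g_j=\tfrac12\bigl(\ell(v_j)+\ell(v_{j+1})\bigr).\tag{2}$$

**Definition 3.4.** A weighting is *$\ell$-nonnegative* if every layout has nonnegative cost. A list of layouts is *$\ell$-forcing* if the only $\ell$-nonnegative weighting that annihilates all of them is zero.

By (2), a cut-nonnegative weighting is $\ell$-nonnegative for every $\ell$. The swap used in the next proof is of the kind that determines the affine hull of the layout polytope [3].

**Lemma 3.5.** *If $\alpha$ is $\ell$-nonnegative and $f(\{v\})=0$ for all $v$, then $\alpha=0$. In particular, a list is $\ell$-forcing if every element is first or last in one of its layouts.*

*Proof.* In a uniformly random layout, the expected distance between $u$ and $v$ is $\frac13\ell(V)+\frac16(\ell(u)+\ell(v))$. The expected cost is therefore a linear combination of the numbers $f(\{v\})$, so it is zero. Hence every layout has cost zero.

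Changing a layout $WabR$ into $WbaR$ changes the cost by

$$\ell(b)\bigl(\alpha(a,W)-\alpha(a,R)\bigr)-\ell(a)\bigl(\alpha(b,W)-\alpha(b,R)\bigr),$$

so this quantity always vanishes. Moving an element $c$ from $R$ to $W$ shows that $\ell(b)\alpha_{ac}=\ell(a)\alpha_{bc}$. Thus, for fixed $c$, the weights $\alpha_{ac}$ are proportional to the positive numbers $\ell(a)$. They sum to $f(\{c\})=0$, so they all vanish. ∎

Now let $V$ be partitioned into non-empty *blocks* $Y_x$, $x\in X$. Given a layout $\tau$ of $X$ and layouts $\rho_x$ of the blocks, we write $\tau[\rho_x]$ for the layout obtained by replacing each letter $x$ of $\tau$ by the word $\rho_x$.

**Lemma 3.6.** *Suppose that $|X|\ge4$ and that the block lengths $L(x)=\ell(Y_x)$ satisfy $\max L\le2\min L$. Let $\tau_1,\dots,\tau_k$ be $L$-forcing on $X$. For each $x$, let $\rho_{x,1},\dots,\rho_{x,k}$ be $\ell$-forcing on $Y_x$. Then the $k+1$ layouts*

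$$\pi_0=\tau_1[\rho_{x,1}^-],\qquad \pi_i=\tau_i[\rho_{x,i}]\quad(1\le i\le k)$$

*are $\ell$-forcing on $V$.*

*Proof.* Let $\alpha$ be $\ell$-nonnegative and annihilate $\pi_0,\dots,\pi_k$. For $Y\subseteq Y_x$, write $f_x(Y)=\alpha(Y,Y_x\setminus Y)$.

*Step 1: $f_x$ vanishes on the prefixes of $\rho_{x,1}$.* Let $Y$ be such a prefix, and let $W$ be the union of the blocks preceding $x$ in $\tau_1$. Each of the sets $W$, $WY$, $W(Y_x\setminus Y)$ and $WY_x$ is a prefix of $\pi_1$ or $\pi_0$. So (1) gives $f_x(Y)=0$.

Consequently, if the elements of $Y_x$ appear in the order $\rho_{x,1}$ or its reverse, then the pairs inside $Y_x$ contribute nothing to the cost. This holds whatever is placed between them.

To *randomise* a block $Y_w$ means to place it contiguously, in the order $\rho_{w,1}$ or its reverse with equal probability. The expected position of each of its elements is then the midpoint $c_w$ of the block.

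*Step 2: $\alpha(Y_x,Y_w)=0$ for $x\ne w$.* Arrange the blocks in any order $\tau$ and randomise them all. The expected distance between an element of $Y_x$ and an element of $Y_w$ is $|c_x-c_w|$. By Step 1, the expected cost is the cost of $\tau$ for the contraction of $\alpha$, with lengths $L$. So the contraction is $L$-nonnegative. It also annihilates every $\tau_i$, and is therefore zero.

*Step 3: $\alpha(y,Y_w)=0$ for $y\in Y_x$ and $w\neq x$.* Fix $x$. By Step 2 we may assume that $Y_x$ has $m\ge2$ elements. Write $\rho_{x,1}=y_1\cdots y_m$, with gaps $g_1,\dots,g_{m-1}$ as in (2), and put

$$A_w(i)=\alpha(\{y_1,\dots,y_i\},Y_w),\qquad N_w=\sum_{i=1}^{m-1}g_i|A_w(i)|.$$

Note that $A_w(0)=A_w(m)=0$. Our aim is to show that every $N_w$ is zero.

Consider a layout in which $y_1,\dots,y_m$ occupy positions $p_1<\dots<p_m$ and all other blocks are randomised. By Steps 1 and 2, only the pairs with exactly one element in $Y_x$ contribute to the expected cost. Summation by parts shows that the block $Y_w$ contributes

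$$\sum_{i=1}^m\alpha(y_i,Y_w)\,|p_i-c_w|=\sum_{i=1}^{m-1}A_w(i)\bigl(|p_i-c_w|-|p_{i+1}-c_w|\bigr).\tag{3}$$

First keep $Y_x$ contiguous. Then (3) equals $\pm\sum_ig_iA_w(i)$, according to the side of $Y_x$ on which $Y_w$ is placed. The sides can be chosen independently, and the total is always nonnegative. Hence $\sum_ig_iA_w(i)=0$ for every $w\ne x$.

Next insert one block $Y_z$ between $y_j$ and $y_{j+1}$, and place the other blocks to the left of $y_1$ or to the right of $y_m$. For $w\ne x,z$, expression (3) now equals $\pm L(z)A_w(j)$, and we may choose the sign. For $w=z$, the $i$th bracket in (3) has absolute value at most $g_i$, so (3) is at most $N_z$. Nonnegativity of the expected cost gives

$$L(z)\sum_{w\ne x,z}|A_w(j)|\le N_z .$$

Multiply by $g_j$ and sum over $j$. Since $\sum_jg_j<L(x)\le2L(z)$, we obtain

$$\sum_{w\ne x,z}N_w\le\theta N_z\qquad\text{for some }\theta<2.$$

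Choose $z\ne x$ with $N_z$ smallest. The sum on the left has at least two terms, so $N_z=0$. The same inequality then shows that every $N_w$ is zero.

*Step 4: $\alpha=0$.* By Step 3, we have $f(WY)=f_x(Y)$ whenever $Y\subseteq Y_x$ and $W$ is a union of other blocks. So the restriction of $\alpha$ to $Y_x$ annihilates every $\rho_{x,i}$.

Let $\rho$ be any layout of $Y_x$, and follow it by the words $\rho_{w,1}$, $w\ne x$. By (2) and Step 1, the cost of the resulting layout equals the cost of $\rho$ for the restriction. The restriction is therefore $\ell$-nonnegative, and hence zero. Thus $f(\{y\})=f_x(\{y\})=0$ for all $x$ and all $y\in Y_x$, and Lemma 3.5 applies. ∎

**Proposition 3.7.** *If $|V|=2^h$ with $h\ge1$, then there are $\lceil\log h\rceil+1$ layouts of $V$ that are $\ell$-forcing for every $\ell$ with $\max\ell\le2\min\ell$.*

*Proof.* For $h=1$ take the layout $12$, and for $h=2$ take $1234$ and $2143$. These lists are forcing by Lemma 3.5.

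For $h\ge3$, split $V$ into $2^{\lceil h/2\rceil}\ge4$ blocks of size $2^{\lfloor h/2\rfloor}$. The block lengths are again within a factor $2$ of each other. By induction, and repeating layouts if necessary, the set of blocks and each individual block have forcing lists of length $\lceil\log\lceil h/2\rceil\rceil+1=\lceil\log h\rceil$. Now apply Lemma 3.6. ∎

**Corollary 3.8.** *For $n\ge2$, one can construct in polynomial time $\lambda(n)$ layouts of $[n]$ such that no non-zero cut-nonnegative weighting annihilates them all.*

*Proof.* Apply Proposition 3.7 to $[2^h]$ with $h=\lceil\log n\rceil$, and delete the elements larger than $n$. Take a cut-nonnegative weighting that annihilates the resulting layouts, and extend it by zeros. The extension is cut-nonnegative and annihilates the original layouts, so it is zero. ∎

**Example 3.9.** For $n=16$ the construction gives

$$\begin{aligned}
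&1\ 2\ 3\ 4\ \ 5\ 6\ 7\ 8\ \ 9\ 10\ 11\ 12\ \ 13\ 14\ 15\ 16,\\
&4\ 3\ 2\ 1\ \ 8\ 7\ 6\ 5\ \ 12\ 11\ 10\ 9\ \ 16\ 15\ 14\ 13,\\
&6\ 5\ 8\ 7\ \ 2\ 1\ 4\ 3\ \ 14\ 13\ 16\ 15\ \ 10\ 9\ 12\ 11.
\end{aligned}$$

The sum of these three metrics is interior to the $120$-dimensional cone $\mathrm{CUT}_{16}$. For $n=17$, any three layouts share a triangle facet.

*Proof of Theorem 3.1.* Suppose that (1) holds. The triple given by Fact 2.1 satisfies $d(u,w)=d(u,v)+d(v,w)$ on all $k$ pieces. This proves (2), and hence (3). For (4), order the points of $\ell_1^k$ by each coordinate, breaking ties arbitrarily, and argue in the same way.

If (1) fails, then $k\ge\lambda(n)$. Corollary 3.8 and Lemma 3.3 show that (2), (3) and (4) all fail. ∎

## 4. Vertices of $P_n$

Let $\kappa(n)$ be the least number of vertices of $P_n$ that lie on no common facet of $P_n$. Theorem 3.1 does not bound $\kappa(n)$ from above. An inequality that is tight at a vertex need not be tight on the corresponding piece, and indeed the layouts of Example 3.9 all satisfy $d(1,2)\ge1$ with equality. Nevertheless, a bounded number of extra layouts suffices.

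**Theorem 4.1.** *For $n\ge3$, we have $\lambda(n)\le\kappa(n)\le\lambda(n)+50$. More precisely, there are at most $\lambda(n)+50$ layouts such that any weighting for which they all minimise $\alpha^TD(\pi)$ is constant.*

**Corollary 4.2.** *For $n\ge3$, there are at most $\lambda(n)+50$ vertices of $\overline{Q_n}$ that lie on no common unbounded facet.*

In this section all lengths are $1$, so the cost of a layout is $\sum_jf(S_j)$. We say *nonnegative* and *forcing* without mentioning $\ell$.

With a layout $\sigma=v_1\cdots v_n$ we associate six *variants*. The first is $\sigma$ itself. Two more are obtained by reversing all pairs $v_jv_{j+1}$ with $j$ in a fixed class modulo $2$. The last three are obtained by reversing all triples $v_jv_{j+1}v_{j+2}$ with $j$ in a fixed class modulo $3$.

**Lemma 4.3.** *Let $n\ge3$ and let $\alpha$ be nonnegative.*

- (a) *If all six variants of $\sigma$ have cost zero, then $\alpha$ vanishes on the consecutive pairs of $\sigma$.*
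- (b) *If $\sigma$ has cost zero and $\alpha$ vanishes on its consecutive pairs, then $\alpha$ annihilates $\sigma$.*

*Proof.* (a) Reversing a subword changes only the prefixes that end strictly inside it. So the changes in cost caused by disjoint reversals add up, and each of them is nonnegative. It follows that reversing any single consecutive pair or triple of $\sigma$ leaves the cost at zero.

Let $abc$ be consecutive in $\sigma$, preceded by the set $W$. The three reversals within this triple give

$$f(Wb)=f(Wa),\qquad f(Wac)=f(Wab),\qquad f(Wc)+f(Wbc)=f(Wa)+f(Wab).$$

The rearrangements $cab$ and $bca$ have nonnegative cost, so $f(Wc)\ge f(Wa)$ and $f(Wbc)\ge f(Wab)$. By the third equation, both are equalities. Now (1) gives $\alpha_{ab}=\alpha_{bc}$.

All consecutive pairs therefore have the same weight $t$. Using (1) and the first equation above, we get $f(S_{j+1})-2f(S_j)+f(S_{j-1})=-2t$. As $f(S_0)=f(S_n)=0$, this means $f(S_j)=tj(n-j)$. The cost of $\sigma$ is zero, so $t=0$.

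(b) Let $ab$ be consecutive, preceded by $W$. Swapping them cannot decrease the cost, so $f(Wb)\ge f(Wa)$. Since $\alpha_{ab}=0$, equation (1) gives $f(Wab)-2f(Wa)+f(W)\ge0$. The sequence $f(S_j)$ is thus convex and vanishes at both ends, so it is nonpositive. Its sum is zero, so it vanishes. ∎

To apply part (b) cheaply, we need a forcing list with few consecutive pairs.

**Lemma 4.4.** *For $n\ge9$, there is a forcing list of at most $\lambda(n)+2$ layouts of $[n]$ whose consecutive pairs form a graph of maximum degree at most $7$.*

*Proof.* Let $k$ be the even member of $\{\lambda(n),\lambda(n)+1\}$. Then $k\ge4$ and $n>2k$. Let $m$ be the least power of two with $n/m\le k$, so that $4\le m\le n$ and $n/m>k/2$. Split $[n]$ into $m$ blocks of sizes $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$. These sizes lie between $k/2$ and $k$.

Proposition 3.7 gives layouts $\tau_1,\dots,\tau_k$ of the set of blocks that are forcing for these block lengths. Fix a cyclic order on each block $Y_x$, and let $\rho_{x,1},\dots,\rho_{x,k}$ be its successive rotations, repeating cyclically. Each element is first in one or two of these, and last in at most two. They form a forcing list by Lemma 3.5, so Lemma 3.6 yields a forcing list $\pi_0,\dots,\pi_k$.

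In these layouts an element has at most two distinct neighbours in its own block. Outside its block, it has at most four neighbours in $\pi_1,\dots,\pi_k$ and at most one in $\pi_0$. ∎

*Proof of Theorem 4.1.* Fewer than $\lambda(n)$ vertices satisfy a common triangle equality, by Fact 2.1. This equality defines a proper face of $P_n$, which proves the lower bound.

For the upper bound, suppose first that $n\ge9$, and take the list of Lemma 4.4. By Vizing's theorem, its graph of consecutive pairs is a union of eight matchings. For each matching, choose a layout in which the matched pairs are consecutive, and add the six variants of that layout to the list. We now have at most $\lambda(n)+2+48$ layouts.

Suppose that they all minimise $\alpha^TD(\pi)$. Adding a constant $t$ to every weight adds $t\binom{n+1}{3}$ to every cost, so we may assume that the minimum is zero. By Lemma 4.3(a), $\alpha$ vanishes on the eight matchings. By Lemma 4.3(b), it annihilates the forcing list. Hence $\alpha=0$, and the original weighting was constant. A constant weighting is constant on $P_n$, so it cannot define a facet of $P_n$.

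For $n\le8$, eight matchings cover all pairs, and the $48$ variants alone suffice. ∎

## 5. Recognising a Common Facet

### 5.1. The complexity of the problem

In the problem COMMON FACET, we are given layouts $\pi_1,\dots,\pi_k$ of $[n]$, where $n\ge3$. We must decide whether the pieces $M^1(\pi_i)$ lie on a common facet of $\overline{Q_n}$. By Theorem 3.1, the answer is always yes when $k<\lambda(n)$.

**Theorem 5.1.** *COMMON FACET is coNP-complete, even when restricted to $k\le\lambda(n)+15$.*

**Corollary 5.2.** *COMMON FACET can be solved in time $2^{2^{2^k}}(nk)^{O(1)}$. Assuming ETH, there is a constant $c$ such that it cannot be solved in time $2^{2^{2^{k-c}}}(nk)^{O(1)}$.*

*Proof.* If $n>2^{2^{k-1}}$, answer yes. Otherwise, test condition (c) of Lemma 3.3 by linear programming, with the normalisation $\sum_Sf(S)=1$. This takes time $2^{O(n)}k^{O(1)}$, which is within the stated bound.

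By Theorem 5.1, a 3-SAT formula with $N$ variables reduces in polynomial time to the complement of COMMON FACET, with $n\le N^a$ for some constant $a$. Here $k\le\log\log N+\log a+17$. For $c=\log a+18$ we have $2^{2^{k-c}}\le\sqrt N$, so an algorithm with the second running time would contradict ETH. ∎

We prove Theorem 5.1 in two stages. The first produces a hard problem about hypermetrics with prescribed triangle equalities. The second encodes that problem in very few layouts.

### 5.2. Hypermetrics with prescribed triangle equalities

We say that $d$ *respects* a triple $(u,v,w)$ if $d(u,w)=d(u,v)+d(v,w)$. We call a symmetric function $d$ on $U$ with zero diagonal *weakly hypermetric* if $H_d(b)\ge0$ for all integral $b$ with $\sum_ub_u=1$ and $\max_u|b_u|\le|U|$. Such a function is nonnegative and satisfies the triangle inequalities.

In EXACT COVER, we are given subsets $E_1,\dots,E_m$ of a non-empty set $E$, and we ask whether some of them partition $E$. This problem is NP-complete [11].

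**Proposition 5.3.** *From an instance of EXACT COVER, one can compute in polynomial time a set $U$ and a set $T\subseteq U^3$ with the following properties.*

- (a) *If there is no exact cover, then some non-zero hypermetric on $U$ respects $T$.*
- (b) *If there is an exact cover, then the only weakly hypermetric function on $U$ that respects $T$ is zero.*

The proof needs a gadget and a way to attach it. Let $G\subset\mathbb R^8$ be the vertex set of the Gosset polytope, that is, the $56$ vectors $\pm g_{ij}$, where $g_{ij}=\mathbf e_i+\mathbf e_j-\frac14\mathbf 1$ and $i\ne j$. Put

$$\gamma(x,y)=\tfrac12\|x-y\|^2=\tfrac32-\langle x,y\rangle .$$

For distinct indices we have $\gamma(g_{ij},g_{ik})=1$ and $\gamma(g_{ij},g_{kl})=2$. Also, $\gamma(x,-y)=3-\gamma(x,y)$.

**Lemma 5.4** (cf. [7]). *The function $\gamma$ is a hypermetric. Any symmetric function $d$ on $G$ with zero diagonal that respects all triples respected by $\gamma$ is a multiple of $\gamma$.*

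*Proof.* For integral $b$ with sum $1$, put $p=\sum_xb_xx$. Then $H_\gamma(b)=\frac12(\|p\|^2-\frac32)$. One of $\pm p$ has the form $y-\frac14\mathbf 1$, with $y$ integral and $\sum_i y_i=2$. Hence $\|p\|^2=\|y\|^2-\frac12\ge\frac32$, which proves the first claim.

Call a cyclic sequence of four points a *rectangle* if $\gamma$ respects each of its four consecutive triples. The corresponding equations for $d$ imply that opposite sides are equal, and that each diagonal is the sum of two adjacent sides. We use three kinds of rectangle.

The rectangles $(x,y,-x,-y)$ show that $d(x,-x)$ is a constant $c$. They also give $d(-x,-y)=d(x,y)$ and $d(x,-y)=c-d(x,y)$.

The rectangles $(g_{ij},g_{ik},g_{lk},g_{lj})$ show that $s_{jk}=d(g_{ij},g_{ik})$ does not depend on $i$, and that

$$d(g_{ij},g_{kl})=s_{jk}+s_{il}=s_{jl}+s_{ik}.$$

It follows that $t_j=\frac12(s_{jk}+s_{jl}-s_{kl})$ does not depend on $k$ and $l$. Hence $s_{jk}=t_j+t_k$ and $d(g_{ij},g_{kl})=t_i+t_j+t_k+t_l$.

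Finally, consider the rectangle $(g_{12},-g_{56},g_{34},-g_{78})$ and its images under permutations of the indices. Their diagonals show that any four of the $t_i$ have the same sum as the other four. So all $t_i$ have a common value $t$. These rectangles then have sides $c-4t$ and diagonals $4t$, whence $c=6t$. Thus $d=2t\gamma$. ∎

**Lemma 5.5.** *Let $d_1,d_2$ be hypermetrics on $U_1,U_2$ that agree on $U_1\cap U_2$. Suppose that this intersection is a single point $v$, or a triple $(u,v,w)$ that they respect. Then they have a common hypermetric extension $d$ to $U_1\cup U_2$. In the first case one can take $d(x,y)=d_1(x,v)+d_2(v,y)$ for $x\in U_1$ and $y\in U_2$.*

*Proof.* We treat the second case; for the first, omit all terms involving $u$ and $w$.

Represent each $d_i$ by squared Euclidean distances between points $p_x$, with $p_v=0$. In both representations $p_u\perp p_w$. Identify the two copies of $p_u$ and of $p_w$, and make the two orthogonal complements of $\operatorname{span}(p_u,p_w)$ orthogonal to each other. Define $d$ by squared distances in the resulting space.

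For an integral vector $z$ indexed by the points other than $v$, put $P(z)=\sum_xz_xp_x$. We must show that

$$H(z)=\|P(z)\|^2-\sum_xz_x\|p_x\|^2$$

is nonnegative, and we know this when $z$ is supported in $U_1$ or in $U_2$.

Write $z=z_1+z_2$, with $z_i$ integral and supported in $U_i$. By transferring integer multiples of $\mathbf e_u$ and $\mathbf e_w$ between $z_1$ and $z_2$, we may assume that $P(z_1)$ projects onto $\operatorname{span}(p_u,p_w)$ as $sp_u+tp_w$ with $s,t\in[0,1]$. Then

$$H(z)=H(z_1)+\bigl[H(z_2)+2\langle sp_u+tp_w,P(z_2)\rangle\bigr].$$

The bracket is an affine function of $(s,t)$. At each $(s,t)\in\{0,1\}^2$ it equals $H(z_2+s\mathbf e_u+t\mathbf e_w)\ge0$. So it is nonnegative on the whole square. ∎

*Proof of Proposition 5.3.* Let $U_0=\{0,*\}\cup[m]$, and for $e\in E$ let $A_e=\{j:e\in E_j\}$. Define

$$d_0=5\Bigl(\sum_{j\in[m]}d_{\{j\}}+\sum_{e\in E}\bigl(d_{A_e}+d_{A_e\cup\{*\}}\bigr)\Bigr)-d_{\{*\}}.$$

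The off-diagonal values of $d_0$ are positive integers, and their maximum $R$ is polynomially bounded. Write $h(s)=s(s-1)$ and $b(A)=\sum_{u\in A}b_u$. Since $H_{d_A}(b)=h(b(A))$, we have

$$H_{d_0}(b)=5\Sigma-h(b_*),\qquad\text{where }\ \Sigma=\sum_jh(b_j)+\sum_e\bigl(h(b(A_e))+h(b(A_e)+b_*)\bigr).$$

Suppose that $J\subseteq[m]$ is an exact cover. Take $b_j=1$ for $j\in J$, $b_j=0$ for $j\in[m]\setminus J$, $b_*=-1$ and $b_0=2-|J|$. Then $H_{d_0}(b)=-2$.

Suppose instead that there is no exact cover. We claim that $d_0$ is a hypermetric. For integral $b$, either $\Sigma=0$ or $\Sigma\ge2$. If $\Sigma=0$, then $b_*\in\{-1,0,1\}$, and $b_*=-1$ would make $\{j\in[m]:b_j=1\}$ an exact cover. So $h(b_*)=0$. If $\Sigma\ge2$, choose any $e$ and put $s=b(A_e)+b_*$ and $t=b(A_e)$. Then

$$b_*^2=(s-t)^2\le2h(s)+2h(t)+1\le2\Sigma+1,$$

so $h(b_*)\le2b_*^2\le5\Sigma$. This proves the claim.

We now construct $U$ and $T$. For each $v\in U_0$, add new points $v^1,\dots,v^R$, and write $v^0=v$. Consider the triples

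$$(v^{i-1},v^i,v^{i+1})\quad(1\le i<R),\qquad\qquad(u,v,v^{d_0(u,v)})\quad(u\in U_0\setminus\{v\}).\tag{4}$$

For each of them, add a new copy of $G$, identifying its points $(g_{12},g_{13},g_{34})$ with the triple. Let $U$ be the resulting set. Let $T$ consist of the triples respected by $\gamma$ in each copy, together with all triples $(v,v^i,v^{i+1})$ for $1\le i<R$.

(a) Start with the hypermetric $d_0$, and use Lemma 5.5 to attach each path $v^0,\dots,v^R$ with unit steps. Each triple in (4) is then respected, and its two steps have equal length. So Lemma 5.5 lets us attach a suitable multiple of $\gamma$ on each copy of $G$ in turn. The result is a non-zero hypermetric that respects $T$.

(b) Let $d$ be weakly hypermetric and respect $T$. By Lemma 5.4, the two steps of each triple in (4) have equal length. Hence all steps of the path at $v$ have a common length $\mu_v$. It follows that $d(v,v^i)=i\mu_v$ and $d(u,v)=d_0(u,v)\mu_v$ for $u\in U_0$. By symmetry, all $\mu_v$ have a common value $\mu\ge0$.

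The vector $b$ obtained from an exact cover gives $H_d(b)=-2\mu$, so $\mu=0$. Thus $d$ vanishes on $U_0$, on each path, and on each copy of $G$. The triangle inequalities now give $d=0$. ∎

### 5.3. From hypermetrics to layouts

**Proposition 5.6.** *Given a set $U$ of size $N\ge2$ and $T\subseteq U^3$, one can compute in polynomial time at most $\lambda(n)+15$ layouts of a set $V$ of size $n=6N^3+1$, with the following properties.*

- (a) *If a non-zero hypermetric respects $T$, then some non-zero cut-nonnegative weighting annihilates all the layouts.*
- (b) *If such a weighting exists, then some non-zero weakly hypermetric function respects $T$.*

The elements of $V$ will be the arcs of a graph on $U$, and the layouts will be built from walks in that graph.

Fix $o\in U$. For each $t=(u,v,w)\in U^3$, create three new edges

$$p_t:o\to u,\qquad q_t:u\to v,\qquad s_t:v\to o.$$

These edges form a multigraph $\Gamma$, in which loops are allowed. Each edge $e$ gives two *arcs*: $e$ itself and its opposite $\bar e$. Let $V$ consist of all arcs and one further element $r$. The arcs $p_t$ and $\bar s_t$ are called *spokes*. There are $2N^2$ spokes from $o$ to each $u\in U$.

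A *tour* is a closed walk from $o$ that repeats no arc. We regard it both as a word and as a set. If $C$ is a tour, then $\bar C$ denotes the opposite walk. A partition of the arcs into tours $C_1,\dots,C_m$ has two *associated layouts*,

$$C_1C_2\cdots C_m\,r\qquad\text{and}\qquad C_m\cdots C_2C_1\,r .$$

Call a set $B$ of arcs *neutral* for $\alpha$ if $\alpha(y,B)=0$ for all $y\in V\setminus B$. In that case $f(SB)=f(S)$ for every $S$ disjoint from $B$. Disjoint unions of neutral sets are neutral.

**Lemma 5.7.** *Let $\alpha$ be cut-nonnegative and annihilate the two layouts associated with $C_1,\dots,C_m$. Then every $C_i$ is neutral, provided that either*

- (i) *$f(C_i)=0$ for all $i$, or*
- (ii) *the list $C_1,\dots,C_m$ splits into groups of one or two consecutive tours, and the union of each group is neutral.*

*Proof.* Under (ii), each $C_i$ comes first within its group in one of the two layouts. The prefix ending with $C_i$ is then the disjoint union of $C_i$ and a neutral set. So (ii) implies (i).

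Assume (i). We also have $f(\{r\})=0$. By Lemma 3.5, the contraction of $\alpha$ to the parts $C_1,\dots,C_m,\{r\}$ is zero.

Let $Y$ be a prefix of the word $C_i$, and let $W$ range over the unions of the other tours. By (1),

$$f(WY)=f(Y)-2\alpha(Y,W).$$

This is a nonnegative affine function on the cube $\{0,1\}^{m-1}$. The two layouts show that it vanishes at two antipodal vertices. Its average over the cube is therefore zero, so it vanishes identically. Thus $\alpha(Y,C_j)=0$ for all $j\ne i$. Taking differences of consecutive prefixes gives $\alpha(y,C_j)=0$ for all $y\in C_i$. We already know that $\alpha(r,C_j)=0$. ∎

*Proof of Proposition 5.6.* We use four groups of layouts.

**(L1)** Let $B_t$ be the tour $p_tq_ts_t\bar s_t\bar q_t\bar p_t$. Take the $\lambda(N^3+1)$ layouts of $U^3\cup\{r\}$ given by Corollary 3.8. Replace each letter $t$ that precedes $r$ by the word $B_t$. Replace each letter $t$ that follows $r$ by the same word written backwards. Also take the two layouts associated with the partition into the tours $B_t$.

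**(L2)** Split every $B_t$ into the tours $p_t\bar p_t$ and $\bar s_t\bar q_tq_ts_t$, listed consecutively, and take the two associated layouts. Do the same with the tours $p_tq_t\bar q_t\bar p_t$ and $\bar s_ts_t$.

**(L3)** We define four families of tours, each using every edge at most once. The first consists of the triangles $p_tq_ts_t$. For the others, number the spokes to each $u$ as $a_1,\dots,a_{2N^2}$. For $j\in\{0,1,2\}$, family $j$ contains

- the tours $a_i\bar a_{i+1}$ with $i\equiv j\pmod 3$ and $i<2N^2$, for each $u\ne o$;
- the loops $a_i$ with $i\equiv j\pmod3$, for $u=o$.

Each of these three families leaves unused a spoke to every $u\ne o$. Its unused edges therefore form a connected spanning subgraph, and their arcs can be traversed by a single tour $R$.

For each of the four families, with members $C_1,C_2,\dots$, take the two layouts associated with $C_1,\bar C_1,C_2,\bar C_2,\dots,R$. For the triangles, $R$ is omitted.

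**(L4)** Concatenate, over all $(u,v,w)\in T$, the words

$$p_{(u,v,w)}\;q_{(v,w,u)}\;\bar q_{(v,w,u)}\;\bar p_{(u,v,w)}.$$

Append a tour through the remaining arcs, and then $r$. Such a tour exists because all the edges $s_t$ are still unused.

The total number of layouts is $\lambda(N^3+1)+2+4+8+1\le\lambda(n)+15$.

For a set $S$ of arcs, put

$$\operatorname{pos}(S)=\mathbf e_o+\sum_{a\in S}\bigl(\mathbf e_{\operatorname{head}(a)}-\mathbf e_{\operatorname{tail}(a)}\bigr)\in\mathbb Z^U .$$

Using spokes and their opposites, we can obtain as $\operatorname{pos}(S)$ every integral $b$ with sum $1$ and $\max_u|b_u|\le N$.

Represent each prefix of our layouts by whichever of itself and its complement avoids $r$. If $S$ is such a set, then $\operatorname{pos}(S)$ is a unit vector, except in (L4), where it may be $\mathbf e_u+\mathbf e_w-\mathbf e_v$ with $(u,v,w)\in T$. All these vectors do occur. Note that

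$$H_d(\mathbf e_u)=0,\qquad H_d(\mathbf e_u+\mathbf e_w-\mathbf e_v)=d(u,v)+d(v,w)-d(u,w).\tag{5}$$

*Proof of (a).* Let $d$ be a non-zero hypermetric that respects $T$. The function $S\mapsto H_d(\operatorname{pos}(S))$ is a polynomial of degree at most two in the incidence vector of $S$, and it vanishes at $\emptyset$. Every such function is the restriction of a cut function to the subsets of $V\setminus\{r\}$. Indeed,

$$f(S)=\sum_{a\in S}f(\{a\})-2\sum_{\{a,a'\}\subseteq S}\alpha_{aa'},$$

and the weights $\alpha_{ar}$ allow the numbers $f(\{a\})$ to be chosen freely.

The resulting weighting is cut-nonnegative, and it annihilates all the layouts by (5). It is non-zero because $H_d(2\mathbf e_u-\mathbf e_v)=2d(u,v)$.

*Proof of (b).* Let $\alpha\ne0$ be cut-nonnegative and annihilate all the layouts. By (L1) and Corollary 3.8, its contraction to the parts $B_t$ and $\{r\}$ is zero. Lemma 5.7(i) then shows that each $B_t$ is neutral.

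By (L2) and Lemma 5.7(ii), the four sets

$$\{p_t,\bar p_t\},\qquad\{q_t,\bar q_t,s_t,\bar s_t\},\qquad\{p_t,\bar p_t,q_t,\bar q_t\},\qquad\{s_t,\bar s_t\}$$

are neutral. It follows that $\alpha(y,\{q_t,\bar q_t\})=0$ for every $y\notin\{q_t,\bar q_t\}$: compare the second and fourth sets if $y\in\{p_t,\bar p_t\}$, and the first and third otherwise. Thus $\{e,\bar e\}$ is neutral for every edge $e$. By Lemma 5.7(ii) again, every tour in the four families of (L3) is neutral.

For a set $S$ of arcs, let $z(S)$ be the vector indexed by the edges with $z_e=\chi^S(e)-\chi^S(\bar e)$, where $\chi^S$ is the incidence vector of $S$. Neutrality of the pairs gives $\alpha_{y\bar e}=-\alpha_{ye}$ for $y\notin\{e,\bar e\}$. Hence $f(S)=\phi(z(S))$, where

$$\phi(z)=\sum_e\bigl(\alpha_{e\bar e}\,z_e^2+\alpha_{er}\,z_e\bigr)-2\sum_{\{e,e'\}}\alpha_{ee'}\,z_ez_{e'} .$$

Let $C$ be a tour in one of the four families. The function $\phi(z+z(C))-\phi(z)$ is affine, and it vanishes at $z(S)$ for every $S$ disjoint from $C$. These points form a product set with at least two values in each coordinate, so the function vanishes identically. Being a polynomial, $\phi$ is then invariant under translation by the linear span of all the vectors $z(C)$.

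This span is the whole cycle space of $\Gamma$. To see this, work modulo the span. Each $q_t$ is a combination of spokes, all spokes to a given vertex are equal, and the spokes to $o$ are zero. So the quotient has dimension at most $N-1$, which is the codimension of the cycle space.

Consequently, $f(S)=\psi(\operatorname{pos}(S))$ for a polynomial $\psi$ of degree at most two on the hyperplane $\sum_ub_u=1$. Write $\psi$ as the restriction of a quadratic form. Since $\psi(\mathbf e_u)=0$ for all $u$, this form has no square terms. So $\psi=H_d$ for some symmetric $d$ with zero diagonal.

Now $d\ne0$ because $\alpha\ne0$. The function $d$ is weakly hypermetric because $f\ge0$. Finally, it respects $T$ by (L4) and (5). ∎

*Proof of Theorem 5.1.* Apply Proposition 5.6 to the output of Proposition 5.3. By Lemma 3.3, the resulting pieces lie on a common facet if and only if there is no exact cover. This proves coNP-hardness for $k\le\lambda(n)+15$.

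For membership in coNP, let $\mathbb 1$ be the equilateral metric. It is a positive multiple of the sum of all cuts, so it is interior to $\mathrm{CUT}_n$. By Lemma 3.3, the answer is no exactly when $\sum_iD(\pi_i)-\varepsilon\mathbb 1\in\mathrm{CUT}_n$ for some $\varepsilon>0$. By Carathéodory's theorem, this is certified by a list of at most $\binom n2$ cuts. The certificate can be checked by linear programming. ∎

## 6. Concluding Remarks

The triangle inequalities suffice to show that one piece is a face of $\overline{Q_n}$. We have seen that they also account for the exact number of pieces that can be guaranteed to share a facet. Further facet-defining inequalities cannot raise this number. With fifteen pieces beyond the threshold, the existence of a common facet is already coNP-complete.

Three questions remain. First, we have determined $\kappa(n)$ only up to an additive constant, which we have not tried to optimise. Second, Theorem 5.1 concerns pieces, and we have not proved the analogous hardness result for vertices of $P_n$. Third, it would be interesting to know the largest possible dimension of the smallest face containing $k$ pieces, when $1<k<\lambda(n)$.
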